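\documentclass[reprint,amsmath,amssymb,aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Zv}{Z^{({\rm vbp})}}

\begin{document}

\title{Gauges, Reflections, and a Short Proof of Monotonicity for Variational Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The partition function of a graphical model is hard to compute, and it is commonly replaced by the variational Belief Propagation (BP), or Bethe, estimate. Chertkov, Chernyak and Maximov showed that if the polynomial of a binary Multi-Graph Model is Bi-Stable, then contracting an edge keeps it Bi-Stable and cannot lower the BP estimate. The estimate is therefore a lower bound on the partition function. Their proof relies on the Borcea--Br\"and\'en theory of stability preservers, on the Rayleigh inequalities, and on a two-variable optimization lemma. We give a short proof that starts from the definitions. The optimization lemma is replaced by one explicit choice of gauge. The theory of stable polynomials is replaced by the maximum modulus principle and the inequality $|p(-i)|\le|p(i)|$, valid for any univariate polynomial with no zeros in the upper half-plane. The proof also covers factors that take the value zero.
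\end{abstract}

\maketitle

\section{Introduction}

A graphical model describes a probability distribution as a product of local factors. Its normalization, the Partition Function $Z$, is $\#$P-hard to evaluate, already for the permanent \cite{Val79}. Belief Propagation (BP) offers a substitute, $\Zv$, obtained by minimizing the Bethe Free Energy \cite{YFW05}. The gauge transformations of \cite{CC06} express the error of BP as a series over loops, but the terms of this series can have either sign. The inequality $\Zv\le Z$ thus requires additional structure. It is known, for example, for permanents \cite{Sch98,Gur11} and for log-supermodular models \cite{Ruo12}.

Real Stable polynomials provide one such structure. Anari and Oveis Gharan \cite{AOG17} bounded the inner product of two Real Stable polynomials from below by removing one pair of variables at a time from a Bi-Stable polynomial. Straszak and Vishnoi \cite{SV17} wrote $\Zv$ as a max-min problem for polynomials and deduced $\Zv\le Z$ for bipartite models with Real Stable factors. Chertkov, Chernyak and Maximov \cite{CCM18} identified the removal of a pair of variables with the contraction of an edge of a multi-graph. Their main theorem \cite[Section VII]{CCM18} says that, along any sequence of contractions of a Bi-Stable model, every model is Bi-Stable and the BP estimates form a non-decreasing sequence ending at $Z$.

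Apart from convex duality, the proof in \cite{CCM18} has three ingredients, all of which go back to \cite{AOG17}. Preservation of Bi-Stability comes from the Borcea--Br\"and\'en characterizations of stability preservers \cite{BB09,BB10}. A determinant inequality for the four coefficients attached to an edge comes from Br\"and\'en's criterion \cite{Bra07}. This inequality is then turned into a bound on a two-variable infimum, by reducing to a coefficient matrix of rank one and solving several one-variable minimization problems. Later extensions and applications \cite{GL18,Ana26} take the resulting inequality of \cite{AOG17} as an input.

\subsection{Contributions of this manuscript}

We prove the theorem of \cite{CCM18} in full, without citing any result on stable polynomials or on BP. Beyond calculus, we use the weighted inequality of arithmetic and geometric means and the maximum modulus principle. The steps are as follows.
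\begin{itemize}
\item Write down a gauge for the contracted edge, instead of optimizing over it. The two-variable bound becomes a term-by-term comparison of two sums of four terms. (Section \ref{sec:gauge}.)
\item Obtain both the determinant inequality and the preservation of Bi-Stability by comparing the values of a univariate polynomial at $i$ and at $-i$. This completes the proof for models with positive factors, which is the standing assumption of \cite{CCM18}. (Section \ref{sec:main}.)
\item Remove the positivity assumption by a softening that respects Bi-Stability. (Appendix \ref{app:hard}.)
\end{itemize}
Sections \ref{sec:pre} and \ref{sec:elim} contain the definitions and one standard lemma, with its proof. Section \ref{sec:disc} relates the individual steps to earlier work.

\section{Preliminaries}
\label{sec:pre}

Let $({\cal V},{\cal E})$ be a finite multi-graph, in which parallel edges and self-edges are allowed. Each edge $\alpha$ has two directed copies, $\alpha_d$ and $\bar\alpha_d$, one attached to each of its ends. The choice of which copy is $\alpha_d$ is fixed throughout. Let $e_d(a)$ be the set of directed edges attached to the node $a$, so that a self-edge contributes both of its copies, and let $\Sigma_a\doteq\{0,1\}^{e_d(a)}$. For a vector $v$ indexed by ${\cal E}$, we write $v_a$ for the vector indexed by $e_d(a)$ in which each copy of $\alpha$ has the entry $v_\alpha$. A \emph{gauge} is a vector $x$ with a separate entry for each directed edge. Its restriction to $e_d(a)$ is $x_a$, and $x_a^s\doteq\prod_{j\in e_d(a)}x_j^{s_j}$.

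\begin{definition}[Multi-Graph Model and its polynomial]
A Multi-Graph Model (Multi-GM) is a family $f$ of factors $f_a:\Sigma_a\to[0,\infty)$, $a\in{\cal V}$, whose Partition Function
\[
Z\doteq\sum_{\sigma\in\{0,1\}^{\cal E}}\ \prod_{a\in{\cal V}}f_a(\sigma_a)
\]
is positive. The model is soft if every $f_a(s)$ is positive, and hard otherwise. Its polynomial is
\[
h(x)\doteq\prod_{a\in{\cal V}}h_a(x_a),\qquad h_a(x_a)\doteq\sum_{s\in\Sigma_a}f_a(s)\,x_a^s .
\]
\end{definition}

\subsection{Variational Belief Propagation}

\begin{definition}[Variational BP estimate]
The belief polytope $\Pi$ is the set of pairs $(b,\beta)$ such that $\beta\in[0,1]^{\cal E}$ and each $b_a$ is a probability distribution on $\Sigma_a$ with mean $\sum_s b_a(s)\,s=\beta_a$. The Variational BP estimate is
\begin{equation}
\Zv(f)\doteq\sup_{(b,\beta)\in\Pi}W(b,\beta),\qquad
W(b,\beta)\doteq\prod_{\alpha\in{\cal E}}\beta_\alpha^{\beta_\alpha}(1-\beta_\alpha)^{1-\beta_\alpha}
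\prod_{a\in{\cal V}}\prod_{s\in\Sigma_a}\left(\frac{f_a(s)}{b_a(s)}\right)^{b_a(s)},
\label{eq:W}
\end{equation}
where every power with exponent zero equals one.
\end{definition}
The function $-\log W$ is the Bethe Free Energy, with the sign convention of \cite{YFW05,SV17} and of the max-min formula in \cite{CCM18}.

\subsection{Beliefs and Gauges in the Soft Model}

For a gauge $x$ with positive entries, put
\begin{equation}
{\cal L}(\beta,x)\doteq h(x)\prod_{\alpha\in{\cal E}}
\frac{\beta_\alpha^{\beta_\alpha}(1-\beta_\alpha)^{1-\beta_\alpha}}{(x_{\alpha_d}x_{\bar\alpha_d})^{\beta_\alpha}} .
\label{eq:L}
\end{equation}
The next lemma is a standard fact about exponential families \cite{WJ08}. It is the elementary, interior case of the duality used in \cite{SV17,CCM18}.

\begin{lemma}[Beliefs versus gauges]
\label{lem:beliefs}
Let $f$ be soft and let $\beta\in(0,1)^{\cal E}$.
\begin{itemize}
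\item[(a)] If $(b,\beta)\in\Pi$, then $W(b,\beta)\le{\cal L}(\beta,x)$ for every positive gauge $x$.
\item[(b)] There is a positive gauge $x$ with ${\cal L}(\beta,x)\le\Zv(f)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $b_a$ has mean $\beta_a$, the weighted inequality of arithmetic and geometric means gives
\[
x_a^{\beta_a}\prod_{s}\left(\frac{f_a(s)}{b_a(s)}\right)^{b_a(s)}
=\prod_{s}\left(\frac{f_a(s)\,x_a^s}{b_a(s)}\right)^{b_a(s)}\le h_a(x_a),
\]
with equality when $b_a(s)=f_a(s)x_a^s/h_a(x_a)$. Multiplying over $a$ proves (a).

For (b), consider at each node the function $u\mapsto\sum_s f_a(s)\,e^{u\cdot(s-\beta_a)}$ on $\mathbb{R}^{e_d(a)}$. It tends to infinity with $\|u\|$, as one sees from the term in which $s_j=1$ exactly when $u_j>0$. Let $u$ be a minimizer and put $x_j=e^{u_j}$. The vanishing of the gradient says that $b_a(s)\doteq f_a(s)x_a^s/h_a(x_a)$ has mean $\beta_a$. Hence $(b,\beta)\in\Pi$ and ${\cal L}(\beta,x)=W(b,\beta)\le\Zv(f)$.
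\end{proof}

\section{Contraction of Edges}
\label{sec:elim}

\begin{definition}[Edge contraction, \cite{CCM18}]
The contraction of an edge $\alpha$ turns $f$ into the following model $f'$. If $\alpha$ joins two different nodes, first merge them into one node, whose factor is the product of their factors. Both copies of $\alpha$ are now attached to a single node, with a factor $g(s_{\alpha_d},s_{\bar\alpha_d},r)$, where $r$ lists the other arguments. Delete $\alpha$ and replace this factor by $g(0,0,r)+g(1,1,r)$.
\end{definition}

Primes will always refer to the contracted model. Contraction carries out the sum over $\sigma_\alpha$, so $Z'=Z$. It also preserves softness. To describe its effect on $h$, write $x=(\xi,\eta,x')$, where $\xi=x_{\alpha_d}$, $\eta=x_{\bar\alpha_d}$, and $x'$ collects the other entries. Merging nodes does not change $h$, and therefore
\begin{equation}
h(\xi,\eta,x')=A+B\xi+C\eta+D\xi\eta,\qquad h'(x')=A+D,
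\label{eq:ABCD}
\end{equation}
where $A,B,C,D$ are polynomials in $x'$ with non-negative coefficients. If $f$ is soft, all four are positive at every positive $x'$. In all cases $h'$ is not the zero polynomial, because $Z'>0$.

\section{Gauge-Elimination}
\label{sec:gauge}

\begin{lemma}[One step of monotonicity]
\label{lem:step}
If $f$ is soft and $BC\le AD$ at every positive $x'$, then $\Zv(f)\le\Zv(f')$.
\end{lemma}
\begin{proof}
Let $(b,\beta)\in\Pi$. We must show that $W(b,\beta)\le\Zv(f')$. Since $W$ is continuous for a soft model, we may mix in a small amount of the uniform beliefs and assume that $\beta\in(0,1)^{\cal E}$. Let $\beta'$ be $\beta$ without the entry $\beta_\alpha$. By Lemma \ref{lem:beliefs}(b), there is a positive $x'$ with ${\cal L}'(\beta',x')\le\Zv(f')$. Evaluate $A,B,C,D$ at this $x'$, and extend it to a positive gauge $x=(\xi,\eta,x')$ by
\begin{equation}
\eta=\frac{B}{A},\qquad \xi\eta=\frac{\beta_\alpha}{1-\beta_\alpha}.
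\label{eq:gauge}
\end{equation}
The first choice gives $B\xi=A\xi\eta$ and $C\eta\le D$, so
\begin{equation}
h(x)=A+B\xi+C\eta+D\xi\eta\ \le\ A+A\xi\eta+D+D\xi\eta=(1+\xi\eta)\,h'(x').
\label{eq:key}
\end{equation}
The second choice makes the factor belonging to $\alpha$ in Eq.~(\ref{eq:L}) equal to $1-\beta_\alpha=1/(1+\xi\eta)$. Together with Lemma \ref{lem:beliefs}(a), this yields
\[
W(b,\beta)\le{\cal L}(\beta,x)\le{\cal L}'(\beta',x')\le\Zv(f').\qedhere
\]
\end{proof}

\section{Reflection, Bi-Stability and Monotonicity}
\label{sec:main}

\begin{definition}[Bi-Stable polynomial, \cite{AOG17}]
The polynomial $h$ is Bi-Stable if it has no zeros in the convex open set
\[
\Omega\doteq\{x:\ {\rm Im}\,x_{\alpha_d}>0>{\rm Im}\,x_{\bar\alpha_d}\ \mbox{ for all }\alpha\in{\cal E}\}.
\]
Equivalently, $h$ becomes Real Stable when every $x_{\bar\alpha_d}$ is replaced by $-x_{\bar\alpha_d}$. Non-zero constants are Bi-Stable.
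\end{definition}

We use the following observation twice. If a univariate complex polynomial $p$ has no zeros in the open upper half-plane, then each of its roots is at least as close to $-i$ as to $i$. Factoring $p$, we get
\begin{equation}
|p(-i)|\le|p(i)|.
\label{eq:reflect}
\end{equation}

\begin{lemma}[Two reflections]
\label{lem:reflect}
Let the polynomial $h$ of a Multi-GM be Bi-Stable. Then (a) $BC\le AD$ at every real $x'$, and (b) $h'$ is Bi-Stable.
\end{lemma}
\begin{proof}
(a) For $x'\in\Omega'$, Eq.~(\ref{eq:reflect}) applies to $p(t)=h(t,-i,x')$ and gives
\[
|A-D-i(B+C)|\le|A+D+i(B-C)|.
\]
By continuity this also holds at real $x'$. There it reads $(A-D)^2+(B+C)^2\le(A+D)^2+(B-C)^2$, which is $BC\le AD$.

(b) If no edge remains, then $h'=Z>0$. Otherwise let $x'\in\Omega'$. When $t$ is in the upper half-plane, $1/t$ is in the lower one. So
\[
p(t)=t\,h(t,1/t,x')=C+h'\,t+Bt^2
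\]
has no zeros in the upper half-plane. By Eq.~(\ref{eq:reflect}), the ratio
\[
\frac{p(-i)}{p(i)}=\frac{C-B-ih'}{C-B+ih'}
\]
is a holomorphic function of $x'\in\Omega'$ of modulus at most $1$. It equals $1$ exactly where $h'=0$. If this happened at one point, then by the maximum modulus principle it would happen on all of $\Omega'$. This is impossible, since $h'$ is not the zero polynomial.
\end{proof}

\begin{theorem}[Monotonicity of Variational BP, \cite{CCM18}]
\label{thm:main}
Let $f^{(0)}$ be a Multi-GM, soft or hard, whose polynomial is Bi-Stable. Contract its edges one at a time, in any order, to obtain $f^{(1)},\dots,f^{(|{\cal E}|)}$. Then
\begin{itemize}
\item[(1)] the polynomial of every $f^{(m)}$ is Bi-Stable;
\item[(2)] $\Zv(f^{(0)})\le\Zv(f^{(1)})\le\dots\le\Zv(f^{(|{\cal E}|)})=Z$.
\end{itemize}
\end{theorem}
\begin{proof}
Statement (1) follows from Lemma \ref{lem:reflect}(b) by induction. For soft models, each inequality in (2) then follows from Lemma \ref{lem:reflect}(a) and Lemma \ref{lem:step}. Appendix \ref{app:hard} extends this inequality to hard models by taking a limit. The last model has no edges, so its BP estimate and its Partition Function both equal the product of its constant factors. This product is $Z$, because contraction preserves the Partition Function.
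\end{proof}

\section{Discussion and Path Forward}
\label{sec:disc}

The theorem is due to \cite{CCM18}. The plan of removing one edge at a time, with $BC\le AD$ as the intermediate statement, is due to \cite{AOG17}, and \cite{SV17} isolated this condition under the name Iterated Positive Correlation. Our contribution is the way the steps are carried out. We close with some remarks on them.

\begin{itemize}
\item \underline{\bf Origins of the reflection step}: Eq.~(\ref{eq:reflect}) is the classical inequality behind the Hermite--Biehler theorem, and both conclusions of Lemma \ref{lem:reflect} are known. Part (a) is the easier direction of Br\"and\'en's criterion \cite{Bra07}. Part (b) can also be derived from the Lieb--Sokal lemma and the closure properties of stable polynomials \cite{LS81,Wag11}. Our argument for (b) is a half-plane form of Asano's contraction \cite{Asa70,Rue71}, which is used in \cite[Lemma 1]{WBGL26} to prove the analogous statement for Lee--Yang tensors. Working with the ratio $p(-i)/p(i)$ means that vanishing coefficients need no separate treatment.

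\item \underline{\bf Relation to the BP gauge}: For an edge between two different nodes, $h$ factorizes and $AD=BC$. Then $\eta=B/A$ is the usual BP message and Eq.~(\ref{eq:key}) is an equality. For a self-edge, the BP gauge is a root of a quadratic equation \cite[Section VI]{CCM18}. That equation need not be solved: Eq.~(\ref{eq:key}) holds for every $\eta$ with $B/A\le\eta\le D/C$, and Bi-Stability ensures that this interval is not empty.

\item \underline{\bf The lower bound without optimization}: For a soft Bi-Stable model and any $\beta\in(0,1)^{\cal E}$, apply Eq.~(\ref{eq:gauge}) to all edges, in the reverse order of their contraction. By Eq.~(\ref{eq:key}), the resulting gauge satisfies
\[
{\cal L}(\beta,x)=\frac{h(x)}{\prod_{\alpha\in{\cal E}}(1+x_{\alpha_d}x_{\bar\alpha_d})}\le Z .
\]
The middle expression is the Gauge Function of \cite{CCM18}. Thus $\Zv\le Z$ needs only part (a) of Lemma \ref{lem:beliefs}, and it is certified by a gauge that is a rational function of $\beta$ and $f$. We do not claim that this gauge can be computed efficiently.

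\item \underline{\bf Larger alphabets}: Eq.~(\ref{eq:key}) comes from the entrywise inequality $Mv\le({\rm tr}\,M)\,v$, where $M=\left(\begin{smallmatrix}A&C\\B&D\end{smallmatrix}\right)$ and $v=(1,\eta)^T$. This inequality makes sense for matrices of any size. We leave open which natural classes of non-binary models admit such a positive vector $v$ and are closed under contraction.
\end{itemize}

\appendix

\section{Hard Models as Limits of Soft Models}
\label{app:hard}

Let $f$ be any Multi-GM with a Bi-Stable polynomial. We deduce $\Zv(f)\le\Zv(f')$ from the soft case. For $0<\epsilon<1$, define
\[
f_a^\epsilon(s)\doteq\sum_{r\in\Sigma_a}f_a(r)\,\epsilon^{\|s-r\|_1}.
\]
No $f_a$ vanishes identically, so $f^\epsilon$ is soft. Also $f^\epsilon\ge f$, and $f^\epsilon\to f$ as $\epsilon\to0$. Summing over $s$ one coordinate at a time shows that the polynomial of $f^\epsilon$ is
\[
h^\epsilon(x)=h(y)\prod_j(1+\epsilon x_j),\qquad y_j=\frac{x_j+\epsilon}{1+\epsilon x_j},
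\]
where $j$ runs over all directed edges. For $x\in\Omega$ we have $1+\epsilon x_j\ne0$ and ${\rm Im}\,y_j=(1-\epsilon^2)\,{\rm Im}\,x_j/|1+\epsilon x_j|^2$, so $y\in\Omega$. Hence $h^\epsilon$ is Bi-Stable. Since $W$ is non-decreasing in the factors, the soft case gives
\[
\Zv(f)\le\Zv(f^\epsilon)\le\Zv\big((f^\epsilon)'\big).
\]

The right-hand side is attained at some point $(b^\epsilon,\beta^\epsilon)$ of the compact polytope $\Pi'$, which does not depend on $\epsilon$. Choose a sequence $\epsilon\to0$ along which these points converge, say to $(b,\beta)$. Note that $(f^\epsilon)'\to f'$. The function $(t,c)\mapsto t^c$ on $[0,\infty)\times[0,1]$ is continuous except at $(0,0)$, where it equals $1$ and nearby values are at most $1$. The product $W$ in Eq.~(\ref{eq:W}) is therefore upper semi-continuous jointly in the factors and the beliefs. Passing to the limit gives $\Zv(f)\le W'(b,\beta)\le\Zv(f')$, as required.

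\end{document}
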